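# How Many Motifs Must a Multiscale Model See at Once? Five to Identify a Structure, Six to Do So Stably

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical protein models describe a structure by the shapes of its motifs and the relative frames of motif pairs. This description is complete for generic inputs, but frames degenerate near symmetric motifs. We ask how many motifs an invariant feature must involve if the description is to work for all inputs. For motifs with at most $n$ points, we obtain three answers. (1) Groups of five motifs determine a structure up to rigid motion, and groups of four do not. (2) Groups of six determine the alignment distance up to a factor $n^{O(1)}$, however many motifs there are, while groups of five give no finite factor. (3) For a factor $21\le K\le\log n$, the required group size is of order $Kn^{\Theta(1/K)}$, and it remains $(\log n)^{1-o(1)}$ up to $K=n^{0.99}$. A sparse hypergraph with one hyperedge per motif attains the bounds in (3). We also prove that the Helly dimension of $\mathrm O(3)$ is exactly five.

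## 1 Introduction

Multiscale graph neural networks (GNNs) handle large molecules by first summarizing groups of residues and then relating the groups. The SSHG framework of Wang et al. [1] is a clear instance. It cuts a protein into secondary structure motifs, encodes each as an unordered point cloud, and joins motifs by edges carrying the relative frame $g_i^\top g_j$. For generic coordinates, these features of single motifs and of pairs determine the whole structure.

However, a symmetric motif has no equivariant frame, and every motif with at most three points has a mirror symmetry. Wang et al. note the problem of symmetric inputs and suggest perturbing them [1, Appendix B]. A small example shows that the difficulty goes beyond the choice of frames. Two segments, a triangle, a point and an antiprism can be assembled in two noncongruent ways so that every four of the five pieces look identical (Section 5.1). No invariant feature of pairs, triples or quadruples separates the two assemblies. After a small perturbation, continuous features of this kind still barely separate them.

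This raises a design question: *how many motifs must a feature involve for the hierarchy to retain the geometry of every input, and to retain it stably?*

### 1.1 Our Contributions

- We prove that **five** motifs are necessary and sufficient to identify a structure, with no genericity assumption (Section 3).
- We prove that **six** are necessary and sufficient for a Lipschitz guarantee (Section 4.1).
- We give a sparse construction with much smaller distortion, and lower bounds that nearly match it (Sections 4.2 and 4.3).

| Guarantee | Motifs per feature |
|---|---|
| Identification | $5$ |
| Finite distortion $K\ge n^C$ | $6$ |
| $\log n\le K\le n^{1-\delta}$ | between $c\delta\log n/\log\log n$ and $C\log n$ |
| $21\le K\le\log n$ | between $cKn^{c/K}$ and $CKn^{C/K}$ |

*Table 1: Results for large motif size $n$. Throughout, $c$ and $C$ denote positive absolute constants.*

### 1.2 Related Works

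**Frames and Body Order.** SSHG takes its relative frames from [2]. Motif symmetries are modeled explicitly in the generative method of [3], and obstructions to continuous canonical frames are proved in [4]. Body order has been studied for unordered neighborhoods of single atoms [5, 6, 7]. Our bodies are whole motifs with known indices, and the ambiguity comes from their internal symmetries. The recent complete architecture of [8] passes equivariant vectors between all pairs of points. It does not address what invariant features of a few motifs determine.

**Helly Dimension.** The closest work to our exact result is by Domokos [9] and Domokos and Szabó [10]. They relate orbits of tuples to intersections of cosets and prove that compact Lie groups have finite Helly dimension. Their general estimate exceeds $30$ for $\mathrm O(3)$. They obtain $6$ for finite subgroups of $\mathrm{SL}_2(\mathbb C)$, and their lemmas also give $6$ for finite subgroups of $\mathrm O(3)$. We obtain the exact value for the full group. We know of no earlier stable version for unordered motifs.

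**Alignment and Sparsification.** Several of our tools adapt familiar ideas. Controlling an isometry through a few extreme points is standard in pattern matching [11]. Counting subset products appears in computational group theory [12] and Cayley graph sparsification [13]. Symmetrization by averaging underlies continuous symmetry measures [14]. Our lower bounds use the Fréchet embedding and Sidon-type sets.

### 1.3 Organization

Section 2 sets up the problem. Sections 3 and 4 state the exact and stable results, and Section 5 gives the extremal examples. The remaining proofs are in the appendices.

## 2 Background

**Motifs and Assemblies.** A *motif* is a nonempty multiset of at most $n$ points in $\mathbb R^3$, which may carry features. An *assembly* $X=(X_1,\dots,X_I)$ is a list of motifs, indexed for example along the chain. We compare assemblies whose corresponding motifs have the same sizes and features. Rigid motions are the elements of $\mathrm E(3)$, including reflections, as in [1].

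**Alignment Distances.** Let $d(X_i,Y_i)$ be the bottleneck distance: the minimum, over feature-preserving bijections, of the largest distance between matched points. Define
$$
D_J(X,Y)=\min_{g\in\mathrm E(3)}\max_{i\in J}d(gX_i,Y_i),\qquad
D=D_{\{1,\dots,I\}},\qquad D^{(k)}=\max_{|J|\le k}D_J .
$$
Then $D^{(k)}\le D$, and $D=0$ means that $X$ and $Y$ are congruent. Let $b(n,K)$ be the least $k$ such that $D\le KD^{(k)}$ for all pairs of assemblies, with any number of motifs.

**$k$-Motif Models.** A *$k$-motif model* computes an invariant descriptor $\varphi_J$ of each subassembly $X_J$ with $|J|\le k$, and then applies an arbitrary function $\Phi$ to the descriptors. Wherever its frames are equivariant, SSHG is a 2-motif model, since the distances between motif centers determine its coarse graph.

For stability, we require each $\varphi_J$ to be 1-Lipschitz from $D_J$ to some metric space, and give lists of descriptors the maximum metric.

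**Proposition 2.1.** *We have $b(n,K)\le k$ if and only if every real target that is 1-Lipschitz for $D$ is computed by a $k$-motif model with $K$-Lipschitz $\Phi$.*

**Helly Dimension.** A finite family of sets is *critical* if its intersection is empty but every proper subfamily has a common point. The *Helly dimension* $\kappa(G)$ is the largest size of a critical family of closed left cosets in $G$, with $\kappa=1$ for the trivial group. We use the following result.

**Theorem 2.2** ([10, Corollary 2.3]). *A finite abelian group generated by $r$ elements has Helly dimension at most $r+1$.*

## 3 Identifying a Structure from Its Motifs

Pairwise distances determine a list of points up to rigid motion. The analogue for motifs is as follows.

**Theorem 3.1.** *If $D^{(5)}(X,Y)=0$, then $X$ and $Y$ are congruent. This fails with $4$ in place of $5$, already for assemblies of 14 points.*

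The isometries carrying $X_i$ to $Y_i$ form a coset of the symmetry group of $X_i$. After aligning centroids, the theorem reduces to a statement about orthogonal groups.

**Theorem 3.2.** $\kappa(\mathrm O(3))=5$.

**Remark 3.3.** Theorem 3.1 is consistent with the generic guarantee in [1]. It shows that no invariant replacement for $g_i^\top g_j$ extends that guarantee to all assemblies.

## 4 Stable Multiscale Representations

### 4.1 The Lipschitz Threshold

Stability costs exactly one more motif than identification.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all assemblies,*
$$D(X,Y)\le n^C\,D^{(6)}(X,Y).$$
*The ratio $D/D^{(5)}$ is unbounded already for $n=4$. Hence $b(n,K)=6$ whenever $n\ge4$ and $K\ge n^C$.*

The proof rounds approximate symmetries to a finite group and applies Theorem 3.2. This gives the bound with eight motifs, and a geometric analysis removes two more.

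### 4.2 A Sparse Hypergraph with Anchor Motifs

To reduce the distortion, we describe every motif together with a common set of anchors.

**Theorem 4.2.** *For every assembly $X$ and integer $s\ge1$, there is a set $B$ of at most $4+sn^{4/s}$ motifs such that, for every $Y$,*
$$D(X,Y)\le(20s+1)\max_{1\le i\le I}D_{B\cup\{i\}}(X,Y).$$

For $s=\lceil\log n\rceil$, this gives distortion $O(\log n)$ with at most $I$ hyperedges, each of size $O(\log n)$. The anchors depend only on $X$ and work at every error scale.

### 4.3 Distortion versus Body Order

Even using all groups of motifs cannot do much better.

**Theorem 4.3.** *For all sufficiently large $n$:*

1. *If $21\le K\le\log n$, then $cKn^{c/K}\le b(n,K)\le CKn^{C/K}$.*
2. *If $\log n\le K\le n$, then $c\log(n/K)/\log\log n\le b(n,K)\le C\log n$.*

In particular, $b(n,\log n)=\Theta(\log n)$, while constant distortion requires polynomially many motifs per feature.

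**Remark 4.4.** The inequality $D>KD^{(k)}$ is an open condition. All our distortion lower bounds therefore hold for generic assemblies too.

**Remark 4.5.** Splitting motifs by feature preserves $D$ and cannot increase $D^{(k)}$. In the upper bounds, $n$ may thus be taken as the largest number of points with equal features in one motif.

## 5 Extremal Examples

All motifs in this section are featureless.

### 5.1 Four Motifs Do Not Identify a Structure

For $t=0,1,2$, let $u_t$ and $w_t$ be the horizontal unit vectors at angles $120^\circ t$ and $90^\circ+120^\circ t$. Set
$$X_1=\{\pm u_0\},\quad X_2=\{\pm u_1\},\quad X_3=\{2u_0,2u_1,2u_2\},\quad X_4=\{e_3\},$$
and let $Y_i=X_i$ for $i\le4$. The fifth motifs are the antiprisms
$$X_5=\{\pm(w_t+e_3)\}_t,\qquad Y_5=\{\pm(w_t-e_3)\}_t.$$
Each map below aligns all motifs except the one indicated.

| Omitted motif | Isometry |
|---|---|
| 1 | reflection in $\operatorname{span}(u_1,e_3)$ |
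| 2 | reflection in $\operatorname{span}(u_0,e_3)$ |
| 3 | half-turn about $e_3$ |
| 4 | reflection in the horizontal plane |
| 5 | identity |

An isometry preserving $X_1,\dots,X_4$ fixes $0,u_0,u_1,e_3$, so it is the identity. Hence $D^{(4)}=0<D$.

### 5.2 Five Motifs Are Not Stable

For large $R$, set
$$v_1=Re_1+e_3,\quad v_2=Re_1-e_3,\quad v_3=Re_2+e_3,\quad v_4=Re_2-e_3 .$$
Let $X_i=Y_i=\{\pm v_i\}$ for $i\le4$, and let $X_5=Y_5=\{e_3\}$. Finally, let $X_6=\{x\in\{\pm1\}^3:x_1x_2x_3=1\}$ and $Y_6=-X_6$.

The identity aligns all motifs but the sixth, and $x\mapsto-x$ aligns all but the fifth. Reflection in $v_1^\perp$ preserves $X_1$ and moves $v_3,v_4,e_3$ by at most $2/R$. It is within $O(1/R)$ of reflection in $e_1^\perp$, which maps $X_6$ to $Y_6$. So it aligns all motifs but the second with error $O(1/R)$. The other three cases are symmetric, giving $D^{(5)}=O(1/R)$.

Suppose $D\to0$ along a sequence $R\to\infty$. The optimal isometries move the centroid $0$ of $X_1$ by $o(1)$. Their linear parts $Q$ therefore satisfy $Qe_3=e_3+o(1)$ and $Qv_i=\sigma_iv_i+o(1)$ for some signs $\sigma_i$. Since $v_1-v_2=v_3-v_4=2e_3$, all signs are eventually positive. Then $Q$ tends to the identity, which does not align $X_6$. This contradiction shows that $D/D^{(5)}\to\infty$.

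### 5.3 Concentric Rings

A *seminorm* on a group is a nonnegative subadditive function that vanishes at the identity and is invariant under inversion. Rings can realize arbitrary seminorms on a cyclic group.

**Lemma 5.1.** *Let $q\ge3$, let $\lambda_1,\dots,\lambda_m$ be seminorms on $\mathbb Z_q$, and let $a_1,\dots,a_m\in\mathbb Z_q$. Put $E_J=\min_s\max_{i\in J}\lambda_i(s-a_i)$. There are assemblies with $q$-point motifs, indexed by $0,\dots,m$, such that*
$$D_{J\cup\{0\}}\le E_J\ \text{ for all }J\subseteq\{1,\dots,m\},\qquad D\ge\tfrac12E_{\{1,\dots,m\}}.$$

**Small Distortion.** Let $K\ge1$, $L=\lceil10K\rceil$ and $m\ge3$. We show that
$$\binom{2m+L}{L}\le\frac n2\quad\Longrightarrow\quad b(n,K)\ge m.\tag{1}$$
Choose a prime $q\in(n/2,n]$. The binomial coefficient bounds the number of $z\in\mathbb Z^m$ with $\|z\|_1\le L$. For uniformly random $h\in\mathbb Z_q^m$, each nonzero such $z$ satisfies $z\cdot h=0$ with probability $1/q$. Fix an $h$ for which none does.

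Let $\lambda_i$ be word length with respect to $\{h_j-h_l:j,l\ne i\}$, and let $a_i$ be any $h_j$ with $j\ne i$. Then $\lambda_i(h_j-a_i)\le1$ whenever $i\ne j$, so $D^{(m-1)}\le1$.

Suppose that $\lambda_i(s-a_i)\le2K$ for all $i$. Then $s=z^{(i)}\cdot h$ for integer vectors with
$$z^{(i)}_i=0,\qquad \sum_jz^{(i)}_j=1,\qquad\|z^{(i)}\|_1\le4K+1.$$
By the choice of $h$, these vectors coincide. Their common value has every coordinate zero and coordinate sum one, which is impossible. Thus $D>K$, proving (1).

**Large Distortion.** Let $q=p_1\cdots p_m\le n$ be the largest product of initial primes, and let $p=p_{m+1}$. Then $q>n/p$, and $p\le C\log n$ by Chebyshev's estimates. For $i\le m$, put $a_i=q/2$, and let $\lambda_i(t)$ be $0$ if $p_i\mid t$ and $q$ otherwise. Add
$$\lambda_{m+1}(t)=\operatorname{dist}(t,q\mathbb Z)/p^k,\qquad a_{m+1}=0.$$
Any $k$ of the congruences $s\equiv q/2\pmod{p_i}$ have a solution $0\le s<p^k$. Together, all of them force $s=q/2$. Lemma 5.1 gives
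$$D^{(k)}\le1,\qquad D\ge\frac{q}{4p^k}\ge\frac{n}{4(C\log n)^{k+1}}.\tag{2}$$

**Remark 5.2.** This last example has $N=O(n\log n)$ points. The optimally aligned root mean square deviation (RMSD) of a subassembly is at most $D_J$, and that of the whole is at least $D/\sqrt N$. So every fixed $k$ also incurs RMSD distortion at least $n^{1/2-o(1)}$.

## 6 Concluding Remarks

An invariant motif hierarchy needs five motifs per feature for completeness, six for Lipschitz stability, and logarithmically many for logarithmic distortion. Two quantitative gaps remain. For $K\le n^{1-\delta}$, the bounds in Theorem 4.3(2) differ by a factor of order $\log\log n$. We have also not determined the best exponent in Theorem 4.1, which is at least one by (2).

These are worst-case results about information. The examples are not natural proteins, and the lower bounds do not apply to networks that exchange equivariant messages between motifs.

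**Societal Impacts:** This work is theoretical, and we foresee no direct adverse use.

# Appendices

## A Missing Proofs

Write $\nu_i(g)=d(gX_i,X_i)$ and $\nu_B=\max_{i\in B}\nu_i$. These are seminorms on $\mathrm E(3)$, and $\nu_i(h^{-1}g)=d(gX_i,hX_i)$.

We use the classification of closed subgroups of $\mathrm{SO}(3)$. Each proper one either preserves a line or is a polyhedral group $A_4$, $S_4$ or $A_5$.

**Proof of Proposition 2.1.** If $D\le KD^{(k)}$, let $\varphi_J$ be the congruence class of $X_J$, with metric $D_J$. Every 1-Lipschitz target is then a $K$-Lipschitz function of the descriptors. Conversely, a model for the target $D(\cdot,Y)$ gives $D(X,Y)\le KD^{(k)}(X,Y)$. ∎

**Proof of Theorem 3.2.** Section 5.1 gives five critical cosets. For the upper bound, we begin with three facts.

Call a set of group elements *independent* if none lies in the subgroup generated by the others. Given a critical family $C_0,\dots,C_k$, choose *witnesses* $g_j\in\bigcap_{i\ne j}C_i$, and translate so that $g_0=1$. Then $C_1,\dots,C_k$ are subgroups and $g_1,\dots,g_k$ are independent. A finite group with $k$ independent elements has a subgroup chain of length $k$, so its order has at least $k$ prime factors, counted with multiplicity.

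*(F1) A 2-group that is a quotient of a finite subgroup of $\mathrm O(2)\times\mathbb Z_2$ has no four independent elements.* Each of its subgroups has three generators. By Burnside's basis theorem, all minimal generating sets of a finite 2-group have the same size.

*(F2) The groups $A_4,S_4,A_5$ have no four independent elements.* Three of them would generate a proper subgroup whose order has at least three prime factors. This is the dihedral group of order 8, or $A_4$. Burnside's theorem excludes the former. In the latter, the three pairs would generate distinct proper subgroups of composite order, and $A_4$ has only one.

*(F3) $\kappa(\mathrm O(2))\le4$* (compare [9, Proposition 8]). Finitely many pairwise intersecting proper closed cosets of $\mathrm{SO}(2)$ lie, after translation, in a finite cyclic group. They have a common point by Theorem 2.2. So in a family with empty intersection, each component of $\mathrm O(2)$ is excluded by at most two members.

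Now suppose $\kappa(\mathrm O(3))\ge6$. Replacing members by their intersection if necessary, we obtain a critical family $C_0,\dots,C_5$. At most one member is a coset of $\mathrm{SO}(3)$, and if there is one we label it $C_0$. Choose witnesses with $g_0=1$.

*Step 1: The witnesses preserve a common line.* Consider the homomorphism $g\mapsto\bar g=(\det g)g$, with kernel $\{\pm1\}$. For $i\ge1$, the closed subgroup $\bar C_i$ is proper in $\mathrm{SO}(3)$. Otherwise $C_i$ would contain the square of every rotation, and hence every rotation.

Choose a minimal $T\subseteq\{1,\dots,5\}$ such that $(\bar g_j)_{j\in T}$ generates all five images, and let $H=\langle g_j:j\in T\rangle$. Suppose distinct $j,l$ lie outside $T$. Then $g_j,g_l\in-H$ by independence, so $g_l\in\langle H,g_j\rangle$, a contradiction. Hence $|T|\ge4$.

If $T$ omits one index $j$, then $\bar C_j$ contains all five images, and it preserves a line by (F2). If $|T|=5$, then $\bar C_1$ and $\bar C_2$ each preserve a line. Their intersection contains three independent elements, while at most four rotations preserve two distinct lines. So the two lines agree, and all witnesses preserve this line.

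*Step 2: Reduction to a finite group.* Intersect the family with the stabilizer $\mathrm O(2)\times\mathbb Z_2$ of the line. It remains critical. Every infinite member is a union of components of this group, which has four components. Successively intersecting such members at least halves the number of components each time, so at most two members are infinite.

Consequently, any $g_j,g_l$ lie in a finite subgroup $C_i$ with $i\notin\{0,j,l\}$. The projections of the witnesses to $\mathrm O(2)$, and their pairwise products, thus have finite order. It follows that $G=\langle g_1,\dots,g_5\rangle$ is finite. Intersect the family with $G$.

*Step 3: Removing the odd part.* The abelian subgroup $U=G\cap(\mathrm{SO}(2)\times\mathbb Z_2)$ has index at most two and two generators. Write $U=U_2\times U'$, where $U_2$ is a 2-group and $U'$ is cyclic of odd order.

By Theorem 2.2, each coset $E$ of $U$ is excluded by at most three members. If two sufficed for some $E$, then five members would have empty intersection. Hence the sets $C_i\cap E$ meet pairwise.

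After translating $E$ to $U$, these sets are products $P_i\times Q_i$ of cosets in $U_2$ and $U'$. The $Q_i$ have a common point by Theorem 2.2, so the $P_i$ have none. This holds for each $E$, so the images of the $C_i$ in the 2-group $G/U'$ still form a critical family. This contradicts (F1). ∎

**Proof of Theorem 3.1.** Section 5.1 proves sharpness. Suppose $D^{(5)}=0$. Corresponding motif centroids have equal pairwise distances, so we may move $Y$ until they coincide.

Let their affine hull have dimension $r$, and let $G\cong\mathrm O(3-r)$ be its pointwise stabilizer. For $r=0,1,2,3$, we have $\kappa(G)\le5,4,2,1$, respectively. Thus $\kappa(G)+r\le5$.

Any nonempty set of at most $\kappa(G)$ motifs can be extended by at most $r$ more so that its centroids span the hull. A congruence of this extended subassembly exists and lies in $G$. So any $\kappa(G)$ of the closed cosets $\{g\in G:gX_i=Y_i\}$ intersect, and therefore all do. ∎

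**Proof of Theorem 4.1.** Section 5.2 proves the second assertion. If the first fails, rescaling gives a sequence of examples, with $n\ge2$ possibly varying, such that
$$D^{(6)}\le1,\qquad \log D/\log n\to\infty.$$

Along this sequence, call a quantity *small* if it is at most $n^{O(1)}$, and *large* if it is $n^{\omega(1)}$. Bounds for sets of motifs or isometries are uniform over the set. Passing to subsequences, we may assume that each of the finitely many quantities we test is small or large.

An isometry *aligns* motif $i$ if $d(gX_i,Y_i)$ is small. It *nearly preserves* a list of points if it agrees with some permutation of the list up to small error.

Perturb $X$ slightly so that no three points are collinear. Let $\operatorname{area}(P)$ be the largest area of a triangle with vertices in $P$, or equivalently in its convex hull. Call a list $Z$ of $O(n)$ points *controlling* if $\operatorname{area}(X\cup Z)/\operatorname{area}(Z)$ is small.

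*Step 1: From approximate alignments to cosets.* Suppose a set of isometries nearly preserves a controlling list $Z$. Lemma B.1 rounds them, with small displacement on $X$, to generators of a finite group $F$. This group has small order and fixes the centroid of $Z$. The identity is rounded to itself.

If all elements of a nonempty $S\subseteq F$ align motif $i$, then $\langle S^{-1}S\rangle$ nearly preserves $X_i$, because its elements are words of length less than $|F|$. So the smallest left coset containing $S$ aligns motif $i$. Since $D$ is large, such cosets, one for each motif, cannot have a common element.

*Step 2: Reduction to at most eight motifs.* Let $A$ consist of at most three motifs containing a triangle of maximum area. Move $Y$ so that the identity aligns them. If $D^{(8)}$ were small, we could choose an alignment of $A\cup J$ for every $|J|\le5$. All of these nearly preserve the controlling list $X_A$. Step 1 would give one coset per motif, any five of which intersect, contradicting Theorem 3.2.

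Thus $D^{(8)}$ is large. Restrict to a minimal subassembly with large $D$, having seven or eight motifs. For each $j$, choose a witness $g_j$ that aligns every motif except $j$. No two witnesses agree on $X$ up to small error, since either would then align everything.

We will use the following consequence of Step 1.

> $(*)$ Let $|T|\ge2$, and move $Y$ so that one of the witnesses $(g_j)_{j\in T}$ is the identity. If they all nearly preserve a controlling list, then $|T|\le\kappa(F)\le5$.

Indeed, let $C_i$ be the smallest coset containing the rounded $g_j$ for $j\in T\setminus\{i\}$. Then $C_i=F$ for $i\notin T$, so $(C_i)_{i\in T}$ is critical.

*Step 3: Two motifs form a controlling list.* By $(*)$, no single motif is controlling. Nor are the centroids of three motifs. The remaining witnesses, at least four, would nearly fix each centroid, and Lemma B.1 would give $|F|\le2$.

The area of a face of a tetrahedron is at most the sum of the other three. Use this to replace the vertices of a maximum triangle, one at a time, by their motif centroids. It bounds $\operatorname{area}(X)$ by the area of a centroid triangle plus the areas of six triangles, each in the convex hull of at most two motifs.

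So some pair, say $X_1\cup X_2$, is controlling. By $(*)$ there are exactly seven motifs, and $C_3,\dots,C_7$ are critical in $F$. Place the origin at the centroid of $X_1\cup X_2$, and replace $g_3,\dots,g_7$ by their roundings in $F\le\mathrm O(3)$.

The group $F$ nearly preserves $X_1$ and $X_2$. For $k\ge3$, the subgroup $F_k$ underlying $C_k$ nearly preserves $X_k$. Intersecting the other four cosets with $C_k$ shows that $\kappa(F_k)\ge4$.

*Step 4: The structure of $F$.* Let $r$ be the largest norm of a point of $X_1\cup X_2$. It is large, since otherwise all points of $X$ would have small norm by Lemma B.1(a), and $g_3,g_4$ would agree up to small error.

If $F$ preserved no line, it would contain a tetrahedral rotation group. Every orbit of that group on the sphere of radius $r$ has area at least $cr^2$. One of $X_1,X_2$ would then be controlling. Hence $F$ preserves a line $\ell=\mathbb Re$, where $|e|=1$.

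Let $q$ be the number of rotations about $\ell$ in $F$. The order of $F$ divides $4q$ and has at least four prime factors, and (F1) excludes $q=4$. So $q\ge6$. Likewise $|F_k|\ge8$, so each $F_k$ contains a nontrivial rotation about $\ell$.

Let $\rho$ be the largest distance from $X_1\cup X_2$ to $\ell$, and number the motifs so that $X_2$ attains it. By Lemma B.1(a), all of $X$ lies within $n^{O(1)}\rho$ of $\ell$. Two of $g_3,\dots,g_7$ act identically on $\ell$, so $\rho$ is large.

By (F3), $F$ fixes no nonzero vector. Averaging over $F$ shows that the centroid of $X_2$ has small norm. The witness $g_1$ nearly preserves $X_2$, so we may replace it by its linear part.

*Step 5: The witness $g_1$ nearly preserves the axis.* Let $R'$ be the largest norm of a point in $X_2,\dots,X_7$, and let $\theta$ be the angle between $g_1\ell$ and $\ell$. We claim that $\theta R'$ is small.

Suppose first that $R'/\rho$ is small. Rotational near-symmetry gives $\operatorname{area}(X_2)\ge c\rho^2$. Apply Lemma B.1 to $g_1$ and the rotation by $2\pi/q$ about $\ell$, with
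$$Z=X_2,\qquad P=X_2\cup\{\pm\rho e_1,\pm\rho e_2,\pm\rho e_3\}.$$
Taking linear parts, both maps lie within $\delta=n^{O(1)}/\rho$, in operator norm, of one finite subgroup of $\mathrm O(3)$.

Since $q$ is small, $q\delta\to0$. The rounded rotation therefore has angle in $(0^\circ,72^\circ)$, and its axis is within angle $O(q\delta)$ of $\ell$. By the classification, a finite group containing such a rotation preserves its axis. Thus $\theta=O(q\delta)$, as required.

Suppose instead that $R'/\rho$ is large. Let $X_k$, with $k\ge2$, attain $R'$, and put $M=\sum_{x\in X_k}xx^\top$. Every orthogonal $h$ that nearly preserves $X_k$ satisfies
$$\|hMh^\top-M\|\le n^{O(1)}R'.$$
Average $M$ over the rotations about $\ell$ in $F_k$, where $F_2=F$. The average $\bar M$ is within $n^{O(1)}R'$ of $M$. It satisfies $\bar Me=\mu e$ with $\mu\ge R'^2/2$, and its norm on $e^\perp$ is at most $n^{O(1)}\rho^2=o(R'^2)$.

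Choose $f\in F$ that aligns motif $k$. Then $h=f^{-1}g_1$ nearly preserves $X_k$, so
$$|(\mu-\bar M)he|=|(h\bar Mh^\top-\bar M)he|\le n^{O(1)}R'.$$
The component of $he$ perpendicular to $e$ thus has norm at most $n^{O(1)}/R'$. Since $f\ell=\ell$, the claim follows.

*Step 6: Conclusion.* Compose $g_1$ with a rotation by $\theta$ so that it preserves $\ell$. By Step 5, it remains a witness. Let $R$ be the largest norm of a point of $X$, and let $Z=X_2\cup\{\pm Re\}$. Then
$$\operatorname{area}(Z)\ge R\rho,\qquad\operatorname{area}(X\cup Z)\le n^{O(1)}R\rho,$$
so $Z$ is controlling. All six witnesses $g_1,g_3,\dots,g_7$ nearly preserve it, contradicting $(*)$. ∎

**Proof of Theorem 4.2.** Choose points $z_0,\dots,z_r$ of $X$, with $r\le3$, spanning a simplex of maximum volume in the affine hull of $X$. By Cramer's rule, every point of $X$ has barycentric coordinates in $[-1,1]$. Hence, for every isometry $w$ and every $i$,
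$$\nu_i(w)\le4\max_j|wz_j-z_j|.\tag{3}$$

*Construction.* Let $B_0$ be the set of motifs containing the $z_j$. Given $B_{t-1}$, consider the pairs $(u,i)$ with
$$\nu_i(u)\ge10s\,\nu_{B_{t-1}}(u).$$
They form a nonempty compact set, because each $\nu_j(u)$ differs from $|u(0)|$ by a bounded amount. Choose $(u_t,i_t)$ in this set to maximize $\nu_i(u)$.

If the maximum is zero, stop. Otherwise write it as $10s\varepsilon_t$, and set $B_t=B_{t-1}\cup\{i_t\}$. Each step adds a new motif, so the process stops at some $B=B_m$. Then
$$\nu_i\le10s\,\nu_B\quad\text{for all }i.\tag{4}$$
The admissible sets shrink, so $\varepsilon_1\ge\dots\ge\varepsilon_m>0$. Also $\nu_{B_{t-1}}(u_t)\le\varepsilon_t$.

*Size.* On the motifs of $B_0$, the map $u_t$ agrees within $\varepsilon_t$ with a permutation $\pi_t$ that preserves each motif. Such errors add under products and are unchanged by inversion. For an $s$-element set $T\subseteq\{1,\dots,m\}$, let $u_T$ and $\pi_T$ be the corresponding products in increasing order.

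Suppose that $T\ne T'$ and $\pi_Tz_j=\pi_{T'}z_j$ for all $j$. Let $t$ be the least element of their symmetric difference, say $t\in T$. Cancelling the common prefix gives
$$w=u_{T'}^{-1}u_T=v'^{-1}u_tv,$$
where $v$ and $v'$ together have at most $2s-1$ factors, all with index greater than $t$. Each of these factors has $\nu_{i_t}\le\varepsilon_t$.

The permutation associated with $w$ fixes every $z_j$, so $|wz_j-z_j|\le2s\varepsilon_t$. By (3),
$$10s\varepsilon_t=\nu_{i_t}(v'wv^{-1})\le(2s-1)\varepsilon_t+8s\varepsilon_t,$$
a contradiction. The tuples $(\pi_Tz_j)_j$ are therefore distinct, so $\binom ms\le n^4$. This gives $m\le sn^{4/s}$.

*Distortion.* Let $\varepsilon=\max_iD_{B\cup\{i\}}$. Choose optimal isometries $g$ for $B$ and $g_i$ for $B\cup\{i\}$. Then $\nu_B(g_i^{-1}g)\le2\varepsilon$. By (4), $d(gX_i,Y_i)\le20s\varepsilon+\varepsilon$ for every $i$. ∎

**Proof of Theorem 4.3.** Theorem 4.2 gives $b(n,20s+1)\le5+sn^{4/s}$. Taking $s=\lfloor(\min\{K,\log n\}-1)/20\rfloor$ proves both upper bounds.

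Write $b=b(n,K)\ge6$. Applying (2) with $k=b$ gives $(C\log n)^{b+1}\ge n/(4K)$, which proves the lower bound in part 2.

For part 1, applying (1) with $m=b+1$ gives $\binom{2b+2+L}{L}>n/2$. Put $x=(2b+2)/L$. The entropy bound for binomial coefficients yields, for large $n$,
$$\log(1+x)+x\log(1+1/x)\ge\frac{\log(n/2)}L\ge\frac{\log n}{12K}\ge\frac1{12}.$$
The left side tends to zero with $x$, so $x$ is bounded below by an absolute constant. The left side is also at most $1+\log(1+x)$. Hence $x\ge cn^{1/(12K)}$, and the result follows from $b\ge Lx/4$. ∎

**Proof of Lemma 5.1.** Identify a plane with $\mathbb C$. Let $\omega$ be a primitive $q$th root of unity, and let $V$ bound all values of the $\lambda_i$. For sufficiently large $R$, set
$$X_0=Y_0=\{R\omega^t\}_t,\qquad X_i=\{(R-i(V+1)-\lambda_i(t))\omega^t\}_t,\qquad Y_i=\omega^{a_i}X_i,$$
where $i=1,\dots,m$ is the motif index. Matching $\omega^sX_i$ to $Y_i$ along rays costs
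$$\max_t|\lambda_i(t-s)-\lambda_i(t-a_i)|=\lambda_i(s-a_i),$$
and every other matching costs more than $V$. This proves the first inequality and shows that $D\le V$.

An optimal isometry $g$ agrees within $D$ with a permutation of $X_0$. That permutation changes distances by at most $2V$, so for large $R$ it preserves them exactly. It is therefore induced by a dihedral symmetry $f$.

By convexity, $|gx-fx|\le D$ on the convex hull of $X_0$, which contains all motifs. Each $X_i$ is invariant under complex conjugation, so there is a single $s$ with $fX_i=\omega^sX_i$ for all $i$. Thus $\lambda_i(s-a_i)\le2D$ for all $i$. ∎

## B Rounding Approximate Symmetries

**Lemma B.1.** *Let $P\subset\mathbb R^3$ be finite, and let $Z=(x_1,\dots,x_m)$ be a list of its points with $0<\operatorname{area}(P)\le\Lambda\operatorname{area}(Z)$. Place the origin at the centroid of $Z$, and put $R=\max_a|x_a|$.*

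*(a) There are $x,y\in Z$ such that every $p\in P$ is a linear combination of $x$, $y$ and $(x\times y)/R$, with coefficients of absolute value at most $9\Lambda$.*

*(b) Consider a set of isometries $g$, each with a permutation $\pi_g$ such that $|gx_a-x_{\pi_ga}|\le\eta$ for all $a$. Let $\Gamma\le S_m\times\{\pm1\}$ be generated by the pairs $\gamma_g=(\pi_g,\det g)$. There is a homomorphism $\psi:\Gamma\to\mathrm O(3)$ with $|\psi(\Gamma)|\le27m^6$ and*
$$|gp-\psi(\gamma_g)p|\le C\Lambda m^7\eta\qquad\text{for all }g\text{ and all }p\in P.$$

**Proof.** (a) Choose $x\in Z$ of norm $R$, and $y\in Z$ farthest from $\mathbb Rx$. Splitting vectors into components along and across $x$ shows that $|x_a\times x_b|\le3|x\times y|$ for all $a,b$. Hence $2\operatorname{area}(Z)\le9|x\times y|$.

Since $0$ lies in the convex hull of $P$, both $|p\times x|$ and $|p\times y|$ are at most $2\operatorname{area}(P)\le9\Lambda|x\times y|$. Each of the three coefficients of $p$ is bounded by one of these two quantities divided by $|x\times y|$.

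(b) Write $gx=Qx+\tau$. Averaging the hypothesis over $a$ gives $|\tau|\le\eta$.

Append to $Z$ all vectors $\pm(x_a\times x_b)/R$, and let $W$ be the matrix with the resulting $M\le3m^2$ columns. The group $\Gamma$ permutes the column indices, with its second factor acting on the signs. Let $\Pi_\gamma$ denote the permutation matrix of $\gamma$. Each column of $QW-W\Pi_{\gamma_g}$ has norm at most $4\eta$.

Write $|A|=(A^\top A)^{1/2}$ for a matrix $A$. The Araki–Yamagami inequality [15] states that
$$\big\||A|-|B|\big\|_F\le\sqrt2\,\|A-B\|_F,$$
and it applies to rectangular matrices after padding with zeros. For $S=|W|$, it gives
$$\|S-\Pi_{\gamma_g}^\top S\Pi_{\gamma_g}\|_F\le6\sqrt M\,\eta.$$

Two index pairs in one $\Gamma$-orbit are joined by fewer than $M^2$ generator steps. So the entries of $S$ vary by at most $6M^{5/2}\eta$ on each orbit. The average $\bar S$ of $\Pi_\gamma^\top S\Pi_\gamma$ over $\Gamma$ is therefore positive semidefinite, invariant, and satisfies
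$$\|S-\bar S\|_F\le\beta:=6M^{7/2}\eta.$$

Since $S$ has rank at most three, Weyl's inequality shows that at most three eigenvalues of $\bar S$ exceed $\beta$. Set all eigenvalues at most $\beta$ to zero, obtaining an invariant matrix $S'$. The difference $S-S'$ has rank at most six and operator norm at most $2\beta$, so $\|S-S'\|_F\le5\beta$.

Choose a $3\times M$ matrix $W'$ with $|W'|=S'$. By polar decomposition, with $\|\cdot\|_*$ the nuclear norm,
$$\max_{O\in\mathrm O(3)}\operatorname{tr}(W^\top OW')=\|W'W^\top\|_*=\|S'S\|_*\ge\operatorname{tr}(S'S).$$
Replacing $W'$ by a maximizing $OW'$, we get $\|W-W'\|_F\le\|S-S'\|_F\le5\beta$.

The Gram matrix $S'^2$ of $W'$ is invariant. Each $\gamma$ thus permutes the columns of $W'$ by a unique orthogonal map $\psi(\gamma)$ that fixes the orthogonal complement of their span. This defines a homomorphism. Each $\psi(\gamma)$ is determined by the images of at most three columns, so $|\psi(\Gamma)|\le M^3\le27m^6$.

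Finally, $Q$ and $\psi(\gamma_g)$ differ by at most $4\eta+10\beta=O(m^7\eta)$ on each column of $W$. Part (a) and the bound $|\tau|\le\eta$ extend this to the stated estimate on $P$. ∎
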